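# Two Short Proofs of the Non-Convergence of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi, Kale and Kumar proved that, whenever $\beta_1<\sqrt{\beta_2}$, Adam fails to converge on some online convex problem and on some stochastic convex problem. We give a short, self-contained proof of each statement, valid for all $\beta_1,\beta_2\in[0,1)$. The online proof uses one explicit loss sequence that defeats every choice of $\beta_1$ and $\beta_2$, so there is no constant to tune. The stochastic proof combines an identity for the expected step with a linear inequality that handles the projection. It allows arbitrary step sizes and also implies the online statement.

## 1 Introduction

Adam (Kingma & Ba, 2015) divides a moving average of the gradients by the square root of a moving average of their squares. This normalization makes the method insensitive to the scale of the loss, but it also discounts large gradients relative to small ones. The main result of Reddi et al. (2018) is that the discount can prevent convergence. For all constant $\beta_1<\sqrt{\beta_2}$, they construct an online convex problem on which the average regret of Adam does not tend to zero (their Theorem 2) and a stochastic convex problem on which Adam does not converge to the optimum (their Theorem 3). Their Theorems 1 and 6 treat particular parameters, the latter with a constant $\epsilon$ in the denominator. The general proofs use a rare, very large gradient and track its decaying influence on both averages. The stochastic proof is written for Adam without projection.

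The simplest earlier proof of the general online result that we know is due to Heilman & Mohanty (2026), who also remove the condition $\beta_1<\sqrt{\beta_2}$. They repeat the slopes $2+\delta,-1,-1$, compute the limit cycles of both averages, determine the signs of the three steps and of their sum at $\delta=0$, and perturb $\delta$. A projection lemma for that sign pattern completes the argument. A separate appendix treats i.i.d. slopes.

The mechanisms we use have precedents. Sign descent can move in the wrong direction on linear losses (Karimireddy et al., 2019). Heilman & Mohanty (2026, Section 1.4.2) note that Adam resembles sign descent on long blocks of equal losses, in a sketch for unconstrained quadratics with block length depending on $\beta_1,\beta_2$. Zhou et al. (2019) attribute the failure of Adam to the correlation between a gradient and its normalizer. Zhang et al. (2026, Section 6.1) exploit this correlation on an unconstrained nonconvex problem, using noise with values $2$ and $-1$ and conditioning on all draws but one. Our Lemma 1 is that conditioning argument for linear losses.

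This note contributes the following.

- We prove the online result with blocks of slowly growing length. The proof needs no limit cycle, perturbation or sign pattern, and the loss sequence does not depend on $\beta_1$ or $\beta_2$.
- We prove the stochastic result, projection included, by bounding a projected step from below by a convex combination. This reduces the problem to a linear recursion for expectations.

The regret bounds that Reddi et al. prove for AMSGrad and AdamNc concern other algorithms and are not treated here.

## 2 Preliminaries

**Optimization setup.** The feasible set is $[-1,1]$, and $\Pi$ denotes projection onto it. Every loss is linear, $f_t(x)=g_tx$, so the gradients do not depend on the iterates. The regret is

$$R_T=\sum_{t=1}^T g_tx_t-\min_{|x|\le1}\sum_{t=1}^T g_tx=\sum_{t=1}^T g_tx_t+\Big|\sum_{t=1}^T g_t\Big|. \tag{1}$$

In the stochastic setting the $g_t$ are i.i.d., and the objective is $F(x)=\mathbb E[g_1]\,x$.

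**Adam.** Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon\ge0$, a point $x_1\in[-1,1]$ and deterministic step sizes $\alpha_t>0$. Starting from $m_0=v_0=0$, the algorithm studied by Reddi et al. computes

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$h_t=(v_t+\epsilon)^{-1/2},\qquad u_t=-m_th_t,\qquad x_{t+1}=\Pi(x_t+\alpha_tu_t).$$

**Normalization.** Multiplying the losses by $s>0$ and $\epsilon$ by $s^2$ leaves the iterates unchanged. We therefore assume $0\le\epsilon\le1$ throughout. For larger $\epsilon$, multiply the losses below by $\sqrt\epsilon$.

All our gradients lie in $\{-1,2,3\}$, so $-1\le m_t\le3$ and $v_t\ge1-\beta_2$ for $t\ge1$. With $H=(1-\beta_2)^{-1/2}$, this gives

$$0<h_t\le H,\qquad -3H\le u_t\le H. \tag{2}$$

## 3 The Non-Convergence of Adam

When Adam receives the same gradient many times in a row, it forgets the past. For $\epsilon=0$ its direction $u_t$ then approaches minus the sign of that gradient. Suppose it receives $n$ gradients equal to $3$, followed by $2n$ gradients equal to $-1$. The gradients have positive sum, so the best point is $-1$. Adam, however, takes about $n$ steps to the left and $2n$ equally long steps to the right. Letting $n$ grow makes the blocks outlast any fixed memory.

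Accordingly, divide time into phases $j=1,2,\dots$, where phase $j$ has length $3n_j$ with $n_j=\lceil\sqrt j\,\rceil$, and set

$$f_t(x)=\begin{cases}3x&\text{in the first $n_j$ steps of phase $j$},\\-x&\text{in the other $2n_j$ steps of phase $j$}.\end{cases} \tag{3}$$

**Theorem 1.** *For all $\beta_1,\beta_2\in[0,1)$, $\alpha>0$ and $x_1\in[-1,1]$, Adam with $\alpha_t=\alpha/\sqrt t$ on the losses (3) satisfies $x_t\to1$ and $R_T/T\to2/3$.*

The proofs are in the appendix. Theorem 1 contains Theorems 1, 2 and 6 of Reddi et al., together with the fact that the limit is the worst feasible point.

It also reverses their order of quantifiers. Zhang et al. (2022) stress that the original counterexamples are chosen after $\beta_1$ and $\beta_2$. They show that on a fixed finite-sum problem, suitable parameters bring Adam close to critical points. Theorem 1 shows that in the online setting there is a fixed problem on which no tuning of $\beta_1$, $\beta_2$ and $\alpha$ helps.

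Independent gradients cannot be arranged in blocks, so the stochastic setting needs a different example. Let the $g_t$ be i.i.d. with

$$g_t=\begin{cases}2&\text{with probability }p=(1+\mu)/3,\\-1&\text{with probability }1-p,\end{cases}\qquad \mu=\frac{(1-\beta_1)(1-\beta_2)^{3/2}}{32}. \tag{4}$$

Then $F(x)=\mu x$, which is minimized at $-1$. A draw of $2$ lowers its own multiplier $h_t$, and $\mu$ is too small to compensate.

**Theorem 2.** *Let $\beta_1,\beta_2\in[0,1)$, and run Adam on (4) with arbitrary step sizes. If $\sum_t\alpha_t=\infty$ or $x_1\ge0$, then*

$$\liminf_{t\to\infty}\ \mathbb E\big[F(x_t)-F(-1)\big]\ge2\mu^2>0.$$

*In particular, $x_t$ does not converge to the minimizer, even in probability.*

This contains Theorem 3 of Reddi et al. For the unprojected iteration analyzed in their proof, Lemma 1 below gives directly $\mathbb E[x_t]\ge x_1+\mu H\sum_{i<t}\alpha_i$, which strengthens their conclusion $\mathbb E[x_t]\ge x_1$.

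Fixing a sample path yields a second proof of the online result, which also covers constant step sizes.

**Corollary 1.** *Under the hypotheses of Theorem 2, there is a deterministic sequence $g_t\in\{2,-1\}$ on which Adam has $\limsup_T R_T/T\ge2\mu^2$.*

The same proofs cover two further features of the algorithm of Kingma & Ba.

- **Decaying momentum.** One may replace $\beta_1$ by any deterministic schedule $\beta_{1t}\in[0,\beta_1]$. The proofs use only that $m_t$ forgets at least at rate $\beta_1$, and that its weights are nonnegative, sum to at most $1$, and give $g_t$ weight at least $1-\beta_1$.
- **Bias correction.** This amounts to multiplying $\alpha_t$ by $\sqrt{1-\beta_2^t}/(1-\beta_1^t)$, which tends to $1$, and replacing $\epsilon$ at time $t$ by $(1-\beta_2^t)\epsilon$, which lies in $[0,1]$ and tends to $\epsilon$. Neither change affects the estimates.

## 4 Discussion

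Theorem 2 and Corollary 1 alone recover all four non-convergence theorems of Reddi et al. Their proof never estimates how an old gradient decays, because the correlation of each old gradient with $h_t$ has a favorable sign. It never estimates the dependence between $x_t$ and $u_t$, because the bound for the projection is linear in both. Theorem 1 independently supplies an explicit sequence, using only the response of Adam to a constant input.

Like the original stochastic result, Theorem 2 is a statement about expectations. For an almost sure regret statement with i.i.d. losses and $\alpha_t=\alpha/\sqrt t$, see Heilman & Mohanty (2026).

# Appendix

## A Proof of Theorem 1

Let $t_j$ be the first time of phase $j$, and put $a_j=n_j\alpha_{t_j}$. Since $t_j=\Theta(j^{3/2})$, we have $a_j=\Theta(j^{-1/4})$, and $\alpha_t/\alpha_{t_j}\to1$ uniformly over $t$ in phase $j$.

After $k$ consecutive gradients equal to $g$, we have $|m_t-g|\le4\beta_1^k$ and $|v_t-g^2|\le9\beta_2^k$. Thus $u_t\to-g/\sqrt{g^2+\epsilon}$ as $k\to\infty$, uniformly in the earlier gradients. Since $u_t$ is bounded and $n_j\to\infty$, averaging over each of the two blocks of phase $j$ gives

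$$\sum_{t\in\text{phase }j}\alpha_tu_t=(c+o(1))\,a_j,\qquad c=\frac2{\sqrt{1+\epsilon}}-\frac3{\sqrt{9+\epsilon}}\ge\sqrt2-1>0.$$

During phase $j$ the iterate travels a distance of at most $r_j=\sum_{t\in\text{phase }j}\alpha_t|u_t|$. By (2), $r_j=O(a_j)\to0$. Write $y_j=1-x_{t_j}\ge0$. For all large $j$, one of two cases holds.

1. If $y_j>r_j$, the iterate cannot reach $1$ during the phase. The projection can then only move it to the right, so $y_{j+1}\le y_j-ca_j/2$.
2. If $y_j\le r_j$, then $y_{j+1}\le2r_j$.

Because $\sum_ja_j=\infty$, the second case occurs for arbitrarily large indices $J$. For such a $J$, induction on the two cases gives $y_j\le2\sup_{i\ge J}r_i$ for all $j>J$. Hence $y_j\to0$, and since $r_j\to0$, also $x_t\to1$.

Each complete phase has average gradient $1/3$, and the phase containing $T$ has length $o(T)$. Both terms on the right of (1) are therefore $T/3+o(T)$. ∎

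## B Proof of Theorem 2

We first show that the expected step points away from the minimizer.

**Lemma 1.** *For the gradients (4), $\mathbb E[u_t]\ge\mu H$ for every $t\ge1$.*

*Proof.* Fix $i\le t$. Let $h^+$ and $h^-$ be the values of $h_t$ obtained by setting $g_i$ to $2$ and to $-1$ respectively, keeping all other gradients fixed. By independence and $2p-(1-p)=\mu$,

$$\mathbb E[g_ih_t]=2p\,\mathbb E[h^+]-(1-p)\,\mathbb E[h^-]=\mu\,\mathbb E[h^+]-(1-p)\,\mathbb E[h^--h^+].$$

Since $h^+\le h^-\le H$, this is at most $\mu H$.

For $i=t$, the two values of $v_t+\epsilon$ lie in $(0,5]$ and differ by $3(1-\beta_2)$. On that interval the derivative of $v^{-1/2}$ is at most $-1/24$, so $h^--h^+\ge(1-\beta_2)/8$. As $p\le1/2$, we obtain $\mathbb E[g_th_t]\le\mu H-(1-\beta_2)/16$.

The weights in $m_t=\sum_{i\le t}(1-\beta_1)\beta_1^{t-i}g_i$ are nonnegative and sum to at most $1$, and $g_t$ has weight $1-\beta_1$. Therefore

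$$\mathbb E[u_t]=-\mathbb E[m_th_t]\ge\frac{(1-\beta_1)(1-\beta_2)}{16}-\mu H=\mu H.\qquad\square$$

Now put $z_t=1+x_t$ and $w_t=2u_t/H$. Then $w_t\le2$ by (2), and $\mathbb E[w_t]\ge2\mu$ by Lemma 1. The point $z_{t+1}$ is the projection of $z_t+(H\alpha_t/2)w_t$ onto $[0,2]$. Applying Lemma 2 below with $\lambda_t=\min\{1,H\alpha_t/2\}$ and taking expectations, we get

$$\mathbb E[z_{t+1}]\ge(1-\lambda_t)\,\mathbb E[z_t]+2\mu\lambda_t.$$

By induction,

$$\mathbb E[z_t]\ge2\mu+(z_1-2\mu)\prod_{i<t}(1-\lambda_i).$$

The last term tends to $0$ if $\sum_t\alpha_t=\infty$, and it is nonnegative if $x_1\ge0$. Since $F(x_t)-F(-1)=\mu z_t$, the stated bound follows. Finally, $z_t$ is bounded, so $z_t\to0$ in probability would force $\mathbb E[z_t]\to0$, contradicting that bound. ∎

## C Proof of Corollary 1

Draw the gradients from (4). By (1), $R_T\ge\sum_{t\le T}g_tz_t$. Since $g_t$ is independent of $z_t$, we have $\mathbb E[R_T]\ge\mu\sum_{t\le T}\mathbb E[z_t]$. As $|R_T/T|\le4$, the reverse Fatou lemma and Theorem 2 give

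$$\mathbb E\big[\limsup_T R_T/T\big]\ge\limsup_T\mathbb E[R_T]/T\ge2\mu^2.$$

Some realization of $(g_t)$ therefore has $\limsup_T R_T/T\ge2\mu^2$. ∎

## D Auxiliary Lemma

**Lemma 2.** *Let $z\in[0,2]$, $w\le2$, $s\ge0$ and $\lambda=\min\{1,s\}$. The projection $z'$ of $z+sw$ onto $[0,2]$ satisfies*

$$z'\ge(1-\lambda)z+\lambda w.$$

*Proof.* We have $z'\ge\min\{2,z+sw\}$. If $s\le1$, the convex combination $(1-s)z+sw$ is at most $2$ and at most $z+sw$, which proves the claim. If $s>1$, the claim is $z'\ge w$. For $w\le0$ this holds because $z'\ge0$, and for $w>0$ it holds because $w\le\min\{2,z+sw\}$. ∎
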